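# A Short Analysis of Local Search for Facility Location with Nonuniform Hard Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pál, Tardos and Wexler proved that local search with the operations add, open and close is a $(9+\epsilon)$-approximation for metric facility location with nonuniform hard capacities and splittable demands. We give a short, self-contained proof of this theorem for the same algorithm. The proof yields $8+\epsilon$, and after scaling it yields $7.61+\epsilon$ in place of their $8.532+\epsilon$.

We keep the exchange forest of the original proof and replace its case analysis by one test, which compares each facility with its next sibling in a sorted list.

## 1 Introduction

In capacitated facility location, clients and facilities lie in a metric space. We must open some facilities and send them the demand of the clients, which may be split, so as to minimize the opening costs plus the distance travelled. The capacities are *nonuniform*, in that they vary between facilities, and *hard*, in that no facility may be overloaded or opened twice.

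Korupolu, Plaxton and Rajaraman [9] and Chudak and Williamson [5] analyzed local search for uniform capacities. Pál, Tardos and Wexler [11] obtained the first constant ratio for nonuniform ones. They route the load of a local optimum to the facilities of an optimal solution along a rooted forest, and then close the children of each optimal facility $t$ by local operations. The difficulty is to do so while opening $t$ only a few times.

The earlier analyses of this forest that we know all ask whether a child sends at least half of its load to $t$. The children that do are candidates for moving entirely to $t$. Their total load is at most twice the capacity of $t$, but they need not fit into two copies of $t$, and a single one may not fit at all. The proof in [11] therefore uses three classes of children, two cases according to whether a heavy child exists, and a packing into three bins.

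Later work changes the algorithm. Mahdian and Pál [10] avoid the packing problem with a more general pivot operation, which opens many facilities and closes many at once, and obtain $7.88+\epsilon$. Zhang, Chen and Ye [13] reach $5.83+\epsilon$, and Bansal, Garg and Gupta [2, 3] reach $5+\epsilon$, again with stronger operations. Their proofs classify the optimal facilities as well, track residual flows, and treat an exceptional child separately. The recent extension to outliers by Dabas [6] has the same structure. The algorithms based on linear programming [1, 8] round a multicommodity flow relaxation, and their guarantees exceed 9.

In this paper we show that the packing problem disappears, with no change to the algorithm, if one asks a different question. Sort the children so that their flows to $t$ are $a_1\ge a_2\ge\cdots$, and ask *whether the load of child $i$ is at most $a_i+a_{i+1}$.* If it is, the child fits into the space reserved at $t$ for itself and its successor. If it is not, the child's own children have room for the flow that any later sibling sends to $t$. Either answer supplies an operation at once. The result is one inequality for each $t$, Lemma 5.1, which replaces the case analysis and both counting lemmas of [11, Section 5].

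This test is our contribution. The algorithm, the forest, and the idea of closing a facility into the children of a sibling in sorted order come from [11]. Dividing sorted siblings by parity occurs in the analysis of [13] as presented by Vygen [12]. The service cost bound goes back to [9, 7], and scaling to [7, 4]. Our constants improve on [11], but the count behind them, five openings of each optimal facility, is also reached by the longer construction of [3].

Section 2 fixes notation, and Section 3 describes the algorithm and bounds its running time. Section 4 proves two standard lemmas on flows. Section 5 contains the new argument, and Section 6 derives the guarantees. The only outside facts we use are flow decomposition and the polynomial-time computation of integral minimum cost flows.

## 2 Definitions

An instance has a set $F$ of $n$ facilities, a set $D$ of clients, and a metric $c$ on $F\cup D$. Client $j$ has an integer demand $d_j\ge0$. Facility $i$ has an integer capacity $u_i\ge0$ and an opening cost $f_i\ge0$. All numbers are rational and written in binary, and we assume $0<\sum_j d_j\le\sum_i u_i$.

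A *solution* $(S,x)$ consists of a set $S\subseteq F$ and amounts $x(i,j)\ge0$, which vanish for $i\notin S$. We require $\sum_i x(i,j)=d_j$ for every client $j$, and that the *load* $\ell_i=\sum_j x(i,j)$ of every facility $i$ be at most $u_i$. Suppressing $x$ in the notation, we write the facility, service and total costs as
$$c_f(S)=\sum_{i\in S}f_i,\qquad c_s(S)=\sum_{i,j}c_{ij}\,x(i,j),\qquad c(S)=c_f(S)+c_s(S).$$

Relative to $(S,x)$, facility $i$ has *free capacity* $r_i=u_i-\ell_i$. Its *price* $g_i$ is $0$ if $i\in S$ and $f_i$ otherwise. For a set $T$ we write $f(T)$, $g(T)$, $\ell(T)$ and $r(T)$ for the corresponding sums.

## 3 The Algorithm

We use the three operations of [11]. Each has an *estimated cost*, which is at least the change that it causes in $c(S)$. A facility being opened is allowed to be open already.

- $\mathrm{add}(t)$ opens $t$ and computes a cheapest assignment to $S\cup\{t\}$. Its estimated cost is the true change in cost.

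- $\mathrm{open}(t,T)$, for $T\subseteq S-\{t\}$ with $\ell(T)\le r_t$, opens $t$, moves the load of $T$ there, and closes $T$. Its estimated cost is the true change in cost. By the triangle inequality this is at most $g_t-f(T)+\sum_{s\in T}\ell_s c_{st}$.

- $\mathrm{close}(s,T)$, for $s\in S$ and $T\subseteq F-\{s\}$ with $r(T)\ge\ell_s$, opens $T$, moves $z_v$ units from $s$ to each $v\in T$, and closes $s$. Its estimated cost is $g(T)-f_s+\sum_{v\in T}z_vc_{sv}$, where $z$ minimizes this expression subject to $0\le z_v\le r_v$ and $\sum_v z_v=\ell_s$.

For $\eta\ge0$, call a solution *$\eta$-stable* if no operation has estimated cost below $-\eta$. A $0$-stable solution is *locally optimal*. Every $\eta$-stable solution satisfies
$$\sum_{s\in T}(f_s-\eta)\le g_t+\sum_{s\in T}\ell_sc_{st}\qquad\text{if } T\subseteq S-\{t\}\text{ and }\ell(T)\le r_t, \tag{1}$$
and, for $s\in S$ and $T\subseteq F-\{s\}$,
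$$f_s-\eta\le g(T)+\sum_{v\in T}z_vc_{sv}\qquad\text{if } 0\le z_v\le r_v\text{ and }\sum_{v\in T}z_v=\ell_s. \tag{2}$$

The algorithm has a positive integer parameter $p$. It starts from any solution with integral $x$ and applies improving operations until it has certified that its solution is $(c(S)/p)$-stable. As in [11], operations are found by solving knapsack problems approximately. One dynamic program serves for both open and close.

**Lemma 3.1** *Let $x$ be integral and let $\eta=c(S)/p>0$. In time polynomial in $p$ and the input size, we can either find an operation of estimated cost below $-\eta/2$ or certify that $(S,x)$ is $\eta$-stable.*

**Proof.** Each add operation is evaluated by a minimum cost flow. For open and close, try every first argument. Finding the best $T$ then amounts to choosing one (cost, amount) pair from each of at most $n$ lists, so that the total amount reaches a target and the total cost is least. Every list contains $(0,0)$, and the other pairs are as follows.

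- For $\mathrm{open}(t,\cdot)$, the list of $s\in S-\{t\}$ contains $\big(\sum_jx(s,j)(c_{tj}-c_{sj})-f_s,\ -\ell_s\big)$. The target is $-r_t$.
- For $\mathrm{close}(s,\cdot)$, the list of $v\ne s$ contains $(g_v+zc_{sv},\ z)$ for $z=1,\dots,r_v$. The target is $\ell_s$. Any surplus can be dropped, and integer amounts suffice because it is best to fill the nearest members of $T$ first.

No improving operation uses a pair of cost above $c(S)$, so we discard such pairs. The remaining costs lie in $[-c(S),c(S)]$. Round them up to multiples of $\eta/(2n)$. In each list keep only the largest amount for each rounded cost, found by binary search.

There are now $O(n^2p)$ possible total costs. Dynamic programming finds the largest amount attainable for each total and each prefix of the lists, and so solves the rounded problem. Rounding loses at most $\eta/2$. Hence, if some operation has estimated cost below $-\eta$, we find one below $-\eta/2$. ∎

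**Theorem 3.2** *The algorithm finds a $(c(S)/p)$-stable solution in time polynomial in $p$ and the input size.*

**Proof.** Each operation supplied by Lemma 3.1 keeps $x$ integral and multiplies the cost by at most $1-1/(2p)$. After clearing denominators, the cost is a nonnegative integer whose initial value has polynomially many bits. So within polynomially many steps, either stability is certified or the cost is zero. A solution of cost zero is $0$-stable. ∎

## 4 The service cost and the exchange forest

In this section and the next, $(S,x)$ is any $\eta$-stable solution, and $(S^*,x^*)$ is an optimal solution with loads $\ell^*_i$.

**The path decomposition.** Regard $x-x^*$ as a flow, in which a positive entry runs from a facility to a client and a negative entry runs the other way. This flow is conserved at clients, and its net outflow at facility $i$ is $\ell_i-\ell_i^*$. Decompose it into weighted directed cycles and paths, each path leading from a facility with positive net outflow to one with negative net outflow.

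Every path ends in $S^*$. The paths ending at $t$ have total weight $\max(0,\ell^*_t-\ell_t)\le r_t$, and the paths starting at $s\in S-S^*$ have total weight $\ell_s$.

**Lemma 4.1** $\;c_s(S)\le c_f(S^*)+c_s(S^*)+n\eta$.

**Proof.** Group the paths by their last vertex $t\in S^*$, and put the cycles in any one group. This writes $x^*-x=\sum_{t\in S^*}\Delta_t$, where each $x+\Delta_t$ lies entrywise between $x$ and $x^*$. The assignment $x+\Delta_t$ meets every demand. It raises no load except that of $t$, which rises by at most $r_t$. It is therefore available to $\mathrm{add}(t)$, and stability gives
$$f_t+\sum_{i,j}c_{ij}\Delta_t(i,j)\ge-\eta .$$
Summing over $t\in S^*$ proves the lemma. ∎

**The exchange forest.** The same paths show how to empty all of $S-S^*$ cheaply.

**Lemma 4.2** *There are numbers $y(s,t)\ge0$, for $s\in S-S^*$ and $t\in S^*$, such that*
$$\sum_t y(s,t)=\ell_s,\qquad \sum_s y(s,t)\le r_t,\qquad \sum_{s,t}c_{st}\,y(s,t)\le c_s(S)+c_s(S^*),$$
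*and the edges $(s,t)$ with $y(s,t)>0$ form a forest.*

**Proof.** Let $y(s,t)$ be the total weight of the paths from $s$ to $t$. The first two conditions were noted above. By the triangle inequality, the cost of $y$ is at most $\sum_{i,j}c_{ij}|x(i,j)-x^*(i,j)|$, which gives the third.

Among all $y\ge0$ satisfying the three conditions, take one with the fewest positive entries. If its edges contained a cycle, we could alternately raise and lower $y$ around the cycle, in a direction that does not increase the cost, until an entry vanished. This would contradict the choice of $y$. ∎

## 5 Bounding the facility cost

Consider this forest on the vertex set $S\cup S^*$. Attach each $s\in S-S^*$ of load zero to some vertex of $S^*$ by an edge with no flow, and root every tree at a vertex of $S^*$. Let $C(v)$ be the set of children of $v$. Each $s\in S-S^*$ now has one parent, and its parent and children lie in $S^*$.

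The *budget* of $s\in S-S^*$ is the price of its children plus the cost of the flow on all of its edges:
$$B_s=g(C(s))+\sum_{v\in S^*}c_{sv}\,y(s,v).$$
The sets $C(s)$ are disjoint, so Lemma 4.2 gives
$$\sum_{s\in S-S^*}B_s\le g(S^*)+c_s(S)+c_s(S^*). \tag{3}$$

**Lemma 5.1** *For every $t\in S^*$,*
$$\sum_{s\in C(t)}(f_s-\eta)\le 3g_t+2\sum_{s\in C(t)}B_s.$$

**Proof.** Name the children $1,\dots,k$ so that the flows $a_i=y(i,t)$ satisfy $a_1\ge\dots\ge a_k$, and put $a_{k+1}=0$. Call child $i$ *small* if
$$\ell_i\le a_i+a_{i+1},$$
and *large* otherwise.

*Small children.* Let $T$ consist of the small children of one parity. The pairs $\{i,i+1\}$ with $i\in T$ are disjoint, so $\ell(T)\le a_1+\dots+a_k\le r_t$. Each $i\in T$ also has $\ell_ic_{it}\le2a_ic_{it}\le2B_i$. Applying (1) once for each parity gives
$$\sum_{i\text{ small}}(f_i-\eta)\le2g_t+2\sum_{i\text{ small}}B_i. \tag{4}$$

*Large children.* Close the first large child $i$, if there is one, by sending $y(i,v)$ units to each of its neighbors $v$. By (2), $f_i-\eta\le g_t+B_i$.

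For any other large child $i$, let $h$ be the last large child before it. The flow from $h$ to its own children is
$$\ell_h-a_h>a_{h+1}\ge a_i.$$
We can therefore close $i$ by sending $y(i,v)$ units to each $v\in C(i)$ and spreading the remaining $a_i$ units over $C(h)$, with at most $y(h,v)$ going to each $v\in C(h)$. The two sets are disjoint, so no free capacity is exceeded.

By the triangle inequality, we may charge these $a_i$ units as if they travelled along $i\to t\to h\to v$. Then the operation uses only edges at $i$ and at $h$. Since $a_i\le a_h$, none of these edges carries more than it does in $y$. So (2) gives $f_i-\eta\le B_i+B_h$.

Each large child plays the role of $h$ at most once, and hence
$$\sum_{i\text{ large}}(f_i-\eta)\le g_t+2\sum_{i\text{ large}}B_i. \tag{5}$$
Adding (4) and (5) proves the lemma. ∎

## 6 Approximation Guarantee

**Theorem 6.1** *For metric facility location with nonuniform hard capacities and splittable demands, every $\eta$-stable solution satisfies*
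$$c(S)\le8c_f(S^*)+5c_s(S^*)+4n\eta.$$
*In particular, every local optimum is within a factor 8 of the global optimum.*

**Proof.** Summing Lemma 5.1 over $t\in S^*$ and using (3), we get
$$f(S-S^*)\le5g(S^*)+2c_s(S)+2c_s(S^*)+n\eta.$$
Here $g(S^*)=f(S^*-S)$. Add $f(S\cap S^*)$ to both sides and bound $c_s(S)$ by Lemma 4.1 to obtain
$$c_f(S)\le7c_f(S^*)+4c_s(S^*)+3n\eta. \tag{6}$$
Adding Lemma 4.1 to (6) completes the proof. ∎

For $\eta=0$ this implies the bound $9c_f(S^*)+5c_s(S^*)$ of [11, Theorem 6.1]. The next theorem implies both polynomial-time guarantees of that paper, its Theorems 6.2 and 6.4.

**Theorem 6.2** *Let $0<\epsilon\le1$ and $p=\lceil72n/\epsilon\rceil$. The algorithm of Section 3 runs in time polynomial in the input size and $1/\epsilon$, and is an $(8+\epsilon)$-approximation for the same problem. If it is run with all distances multiplied by $1.65$, its output is a $(7.61+\epsilon)$-approximation for the original instance.*

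**Proof.** The running time is given by Theorem 3.2. Suppose the algorithm is run with distances multiplied by $\lambda\in[1,2]$, and continue to write $c_s$ and $c$ for the original costs. The output is $\eta$-stable in the scaled instance, with
$$\eta=\frac{c_f(S)+\lambda c_s(S)}{p}\le\frac{\epsilon\,c(S)}{36n}.$$

The proofs of Lemma 4.1 and (6) used only that $(S^*,x^*)$ is feasible, so both apply in the scaled instance:
$$\lambda c_s(S)\le c_f(S^*)+\lambda c_s(S^*)+n\eta,\qquad c_f(S)\le7c_f(S^*)+4\lambda c_s(S^*)+3n\eta.$$
Dividing the first inequality by $\lambda$ and adding the second gives
$$c(S)\le\rho\,c(S^*)+\frac{\epsilon}{9}\,c(S),\qquad\text{where }\rho=\max\{7+1/\lambda,\ 4\lambda+1\}.$$

We have $\rho=8$ for $\lambda=1$ and $\rho<7.61$ for $\lambda=1.65$. In both cases $\rho+\epsilon\le9$, and therefore $\rho/(1-\epsilon/9)\le\rho+\epsilon$. ∎
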